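# A Viscosity Iterative Algorithm for Asymptotically Nonexpansive Semigroups under a Square-Root Mean Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahebi and Ebrahimi proved that a viscosity algorithm in Hilbert space converges strongly to a common solution, assumed to exist, of finitely many mixed equilibrium problems, a variational inequality and the fixed point problem of a nonexpansive semigroup. We prove convergence of the same algorithm, under weaker control conditions, when $T(s)$ is only $(1+\chi(s))$-Lipschitz, with $\chi$ bounded and tending to zero. Earlier theorems for such semigroups compare the viscosity coefficient $\alpha_n$ with the arithmetic mean of $\chi$ over the averaging interval $[0,s_n]$. We need only that the power mean of order $1/2$ be $o(\alpha_n)$ or summable, and we show that no lower order suffices. In particular, if $\chi$ is integrable and $s_n$ grows at least linearly, no relation between $\alpha_n$ and $\chi$ is needed.

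*2020 Mathematics Subject Classification.* 47H09, 47H20, 47J25.

*Keywords.* Viscosity approximation, asymptotically nonexpansive semigroup, mixed equilibrium problem, variational inequality, Hardy's inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A *semigroup* on $C$ is a family $S=\{T(s):s\ge0\}$ of self-maps of $C$ with continuous orbits such that $T(0)=I$ and $T(s+t)=T(s)T(t)$. Its common fixed point set is $F(S)$. We call $S$ *asymptotically nonexpansive with excess $\chi$* if
$$\|T(s)x-T(s)y\|\le(1+\chi(s))\|x-y\|\qquad(x,y\in C,\ s\ge0),$$
where $\chi\ge0$ is bounded and measurable and $\chi(s)\to0$ as $s\to\infty$. Nonexpansive semigroups are the case $\chi\equiv0$. For $s>0$ put
$$M_sy=\frac1s\int_0^sT(\sigma)y\,d\sigma,\qquad \bar\chi(s)=\frac1s\int_0^s\chi(\sigma)\,d\sigma,\qquad \kappa(s)=\frac1s\int_0^s\sqrt{\chi(\sigma)}\,d\sigma .$$

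For $F:C\times C\to\mathbb R$, a proper function $\psi:C\to\mathbb R\cup\{\infty\}$ and $G:C\to H$, write
$$MEP(F,\psi)=\{x\in C:F(x,y)+\psi(y)\ge\psi(x)\ \ \forall y\in C\},$$
$$VI(C,G)=\{x\in C:\langle Gx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
The map $G$ is *$\rho$-inverse strongly monotone* ($\rho>0$) if $\langle Gx-Gy,x-y\rangle\ge\rho\|Gx-Gy\|^2$ on $C$.

In 1997, Shimizu and Takahashi [12] considered
$$x_{n+1}=\alpha_nu+(1-\alpha_n)M_{s_n}x_n$$
for a nonexpansive semigroup with $F(S)\neq\emptyset$. They proved strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $s_n\to\infty$.

Shioji and Takahashi [13, 14] extended this to asymptotically nonexpansive semigroups and mappings. Their additional hypothesis bounds $\bar\chi(s_n)$ by a constant multiple of $\alpha_n$, up to a summable error. Later versions, such as [16, 18], assume
$$\bar\chi(s_n)=o(\alpha_n).\tag{1}$$
These conditions come from the Lipschitz bound $1+\bar\chi(s)$ for $M_s$. They are restrictive, because $\bar\chi(s)$ cannot decay faster than $1/s$ unless $\chi=0$ almost everywhere. Kim and Xu [6] avoid them by a hybrid projection method, which requires a bounded $C$ and uses the values of $\chi$ at every step.

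In 2017, Sahebi and Ebrahimi [11] studied the algorithm
$$\begin{cases}
F_i(u_n^{(i)},y)+\psi_i(y)-\psi_i(u_n^{(i)})+\frac1{r_n}\langle y-u_n^{(i)},u_n^{(i)}-x_n\rangle\ge0\quad(y\in C,\ 1\le i\le k),\\
\omega_n=\frac1k\sum_{i=1}^ku_n^{(i)},\qquad z_n=P_C(\omega_n-t_nG\omega_n),\qquad y_n=\lambda_n\omega_n+(1-\lambda_n)z_n,\\
x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)M_{s_n}y_n ,
\end{cases}\tag{2}$$
where $f$ is a contraction and $A$ is strongly positive. Their main theorem gives strong convergence for a nonexpansive semigroup under the following conditions:

- $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\lambda_n\to0$ and $0<\liminf\beta_n\le\limsup\beta_n<1$;
- $\liminf r_n>0$ and $r_{n+1}-r_n\to0$;
- $t_n$ stays in a compact subset of $(0,2\rho)$ and $t_{n+1}-t_n\to0$;
- $s_n\to\infty$ with bounded increments.

We extend this theorem to asymptotically nonexpansive semigroups, with $\kappa(s_n)^2$ in place of $\bar\chi(s_n)$ in (1); see Theorem 3.2. Always $\kappa^2\le\bar\chi$, and the gain can be a full square. For instance, if $\chi(s)=e^{-s}$, then (1) means $\alpha_ns_n\to\infty$, whereas $\alpha_ns_n^2\to\infty$ is enough for us. Under the remaining hypotheses of that theorem we also obtain the following.

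- If $\int_0^\infty\chi<\infty$ and $\inf s_n/n>0$, every sequence with $\alpha_n\to0$ and $\sum\alpha_n=\infty$ is admissible (Corollary 3.3).
- Let $\alpha_n\asymp n^{-a}$ with $0<a\le1$, $s_n\asymp n^b$ and $\chi(s)=(1+s)^{-m}$. Condition (1) means $a<b\min\{m,1\}$. We prove convergence for $a<b\min\{m,2\}$ and give counterexamples for $a>b\min\{m,2\}$ (Corollary 5.3). The case of equality is not decided here.
- The mean $\kappa^2$ cannot be replaced by a power mean of order less than $1/2$ (Corollary 5.3).

To the best of our knowledge, the condition on $\kappa$ is new even without the equilibrium and variational inequality steps. It rests on Lemma 2.5. We also drop the conditions on successive differences of the parameters. That kind of relaxation is familiar from the theory of strongly nonexpansive sequences [1, 3].

## 2. Preliminaries

We impose two assumptions on a pair $(F,\psi)$ with $\psi$ proper.

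**(E1)** $F(x,y)+F(y,x)\le0$ for all $x,y\in C$.

**(E2)** For all $x\in H$ and $r>0$ there is $z\in\operatorname{dom}\psi$ such that $F(z,y)+\psi(y)-\psi(z)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

Both hold under the hypotheses of [11], the second by the existence lemma of Peng and Yao [10] (see [11, Lemma 2.4]). We write $z=J_rx$ in (E2). For a $\rho$-inverse strongly monotone $G$ and $0<t<2\rho$, put $Z_t=P_C(I-tG)$. The first lemma is standard; compare [2].

**Lemma 2.1.** *The maps $J_r$ and $Z_t$ are single-valued and nonexpansive, with fixed point sets $MEP(F,\psi)$ and $VI(C,G)$. If $p$ is a fixed point of the map concerned, then*
$$\|J_rx-p\|^2\le\|x-p\|^2-\|x-J_rx\|^2,\qquad\|Z_tx-p\|^2\le\|x-p\|^2-\Big(1-\frac t{2\rho}\Big)\|x-Z_tx\|^2 .$$
*Moreover, $\|x-J_{r'}x\|\le\max\{1,r'/r\}\|x-J_rx\|$, and the same comparison holds for $Z_t$ and $Z_{t'}$.*

*Proof.* The fixed point sets follow from the definitions. Adding the inequalities that define $z=J_rx$ and $z'=J_{r'}x'$ gives
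$$\Big\langle\frac{x-z}r-\frac{x'-z'}{r'},\,z-z'\Big\rangle\ge0 .$$
For $r=r'$ this gives uniqueness and firm nonexpansiveness. For $x=x'$ it gives $(d'-d)(d'/r'-d/r)\le0$, where $d=\|x-z\|$ and $d'=\|x-z'\|$, and the comparison follows. The comparison for $Z_t$ is proved in the same way, because $(x-Z_tx)/t-Gx$ is normal to $C$ at $Z_tx$.

Finally, put $v=(x-Z_tx)-(x'-Z_tx')$ and $g=Gx-Gx'$. Since $P_C$ is firmly nonexpansive,
$$\|x-x'\|^2-\|Z_tx-Z_tx'\|^2\ge t(2\rho-t)\|g\|^2+\|v-tg\|^2\ge\Big(1-\frac t{2\rho}\Big)\|v\|^2.\qquad\square$$

We also use Browder's demiclosedness principle [2]: if $U$ is nonexpansive on a closed convex set, $w_j\rightharpoonup w$ and $w_j-Uw_j\to0$, then $Uw=w$.

**Lemma 2.2** ([17]). *Let $\Phi_n\ge0$ satisfy $\Phi_{n+1}\le(1-\gamma_n)\Phi_n+\gamma_n\tau_n+\xi_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup\tau_n\le0$, $\xi_n\ge0$ and $\sum\xi_n<\infty$. Then $\Phi_n\to0$.*

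From now on $S$ is asymptotically nonexpansive with excess $\chi$, and $L=1+\sup\chi$. For $y\in C$ define
$$\delta(y,s)=\sup_{0\le h<s}\|T(h)y-y\|,\qquad V(y,s)=\frac1s\int_0^s\|T(\sigma)y-M_sy\|^2d\sigma .$$
We shall use the identities
$$\frac1s\int_0^s\|T(\sigma)y-w\|^2d\sigma=V(y,s)+\|M_sy-w\|^2,\tag{3}$$
$$\|(1-\theta)v+\theta w\|^2=(1-\theta)\|v\|^2+\theta\|w\|^2-\theta(1-\theta)\|v-w\|^2,\tag{4}$$
and the telescoping estimate
$$\|T(h_1+\dots+h_j)w-w\|\le L\sum_{i=1}^j\|T(h_i)w-w\|.\tag{5}$$

**Lemma 2.3.** *For $w,y\in C$, $s>0$ and every integer $m\ge1$,*
$$\delta(w,ms)\le6mL(L+1)\big(V(y,s)+\|M_sy-w\|^2\big)^{1/2}.$$

*Proof.* For $h,\sigma\in[0,s/2)$,
$$\|T(h)w-w\|\le L\|w-T(\sigma)y\|+\|T(h+\sigma)y-w\|.$$
Average over $\sigma$, and use the Cauchy–Schwarz inequality and (3). This gives
$$\delta(w,s/2)\le2(L+1)\big(V(y,s)+\|M_sy-w\|^2\big)^{1/2}.$$
Every time less than $ms$ is a sum of at most $3m$ times less than $s/2$, so (5) completes the proof. $\square$

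The next lemma is well known. Its convexity argument goes back to Goebel and Kirk [4].

**Lemma 2.4.** *The set $F(S)$ is closed and convex. If $y_j\in C$, $y_j\rightharpoonup w$ and $\delta(y_j,s_*)\to0$ for some $s_*>0$, then $w\in F(S)$.*

*Proof.* Closedness is clear. If $T(\tau)w\to w$ as $\tau\to\infty$, then $T(h)w=\lim_\tau T(h+\tau)w=w$ for every $h$. It therefore suffices to check this convergence in both remaining assertions.

If $w=(1-\theta)p+\theta p'$ with $p,p'\in F(S)$ and $0\le\theta\le1$, then (4) gives
$$\|T(\tau)w-w\|^2\le\big((1+\chi(\tau))^2-1\big)\|p-p'\|^2\to0.$$
For the last assertion, (5) gives $T(\tau)y_j-y_j\to0$ for each $\tau$. With $R=\limsup_j\|y_j-w\|$, we obtain
$$R^2+\|w-T(\tau)w\|^2=\limsup_j\|y_j-T(\tau)w\|^2\le(1+\chi(\tau))^2R^2.$$
Hence $T(\tau)w\to w$. $\square$

The following estimate is the main new tool. The Lipschitz bounds alone would give an error of order $\bar\chi(s)\|y-p\|^2$. To do better, we compare the orbit of $y$ with a time-shifted orbit starting on the segment $[p,y]$. This shows that an early movement away from $p$ is either small or compensated later.

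**Lemma 2.5.** *There is a constant $K$, depending only on $L$, such that for all $y\in C$, $p\in F(S)$ and $s>0$,*
$$\frac1s\int_0^s\|T(\sigma)y-p\|^2d\sigma\le\big(1+K\kappa(s)^2\big)\|y-p\|^2+K\kappa(s)\,\delta(y,s)\,\|y-p\|.$$

*Proof.* Write $\kappa=\kappa(s)$ and $\delta=\delta(y,s)$. The claim is trivial if $\kappa$, $\delta$ or $\|y-p\|$ is zero. Translating and dilating, we may assume that $p=0$ and $\|y\|=1$. Put $g(\sigma)=\|T(\sigma)y\|^2-1$.

*Step 1: late times.* The set of $\sigma\in[0,s)$ with $\sqrt{\chi(\sigma)}>10\kappa$ has measure at most $s/10$. Since $2s/10<s/4$, every $\tau\in[s/4,s)$ is a sum of two times outside this set. Hence
$$\|T(\tau)x-T(\tau)x'\|^2\le(1+\varepsilon)\|x-x'\|^2\qquad(x,x'\in C,\ s/4\le\tau<s),\tag{6}$$
where $1+\varepsilon=(1+100\kappa^2)^4$. As $\kappa^2\le L-1$, we have $\varepsilon\le K\kappa^2$. By (6), $X(\tau):=\varepsilon-g(\tau)$ is nonnegative on $[s/4,s)$. With $\bar X=\frac1s\int_{s/4}^sX$,
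$$\frac1s\int_{s/4}^sg\le\varepsilon-\bar X.\tag{7}$$

We claim that for every $\sigma\in[0,s/4)$,
$$g(\sigma)\le3\bar X+KQ,\qquad\text{where }Q=\delta\sqrt{\chi(\sigma)}.\tag{8}$$
If $\sqrt{\chi(\sigma)}\le\delta$, then $g(\sigma)\le(L+1)\chi(\sigma)\le(L+1)Q$, and (8) holds. Otherwise set
$$\theta=\delta/\sqrt{\chi(\sigma)}\in(0,1),\qquad z=(1-\theta)y\in C,\qquad d=\|T(\sigma)z-z\| .$$
Note that $Q=\delta^2/\theta=\theta\chi(\sigma)$.

*Step 2: a bound for $d$.* For $\tau\in[s/4,s)$, (4) and (6) give
$$\begin{aligned}\|T(\tau)z-(1-\theta)T(\tau)y\|^2&=(1-\theta)\|T(\tau)z-T(\tau)y\|^2+\theta\|T(\tau)z\|^2-\theta(1-\theta)\|T(\tau)y\|^2\\&\le\theta(1-\theta)X(\tau).\end{aligned}$$
Therefore $\|T(\tau)z-z\|\le\delta+\sqrt{\theta X(\tau)}$. Also,
$$d\le L\|z-T(\tau)z\|+\|T(\sigma+\tau)z-z\|.$$
If $\tau\in[s/4,3s/4)$, then both $\tau$ and $\sigma+\tau$ lie in $[s/4,s)$. The averages of $X(\tau)$ and $X(\sigma+\tau)$ over these $\tau$ are at most $2\bar X$. Averaging therefore yields
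$$d\le(L+1)\Big(\delta+\sqrt{2\theta\bar X}\Big).\tag{9}$$

*Step 3: the shifted orbit.* Let $v=T(\sigma)y-y$ and $w=T(\sigma)y-T(\sigma)z$. Then
$$w=\theta y+v-(T(\sigma)z-z),\qquad g(\sigma)=2\langle v,y\rangle+\|v\|^2,\qquad\|v\|\le\delta .$$
It follows that
$$\begin{aligned}\|y-T(\sigma)z\|^2=\|w-v\|^2&=\|w\|^2-2\theta\langle v,y\rangle-\|v\|^2+2\langle v,T(\sigma)z-z\rangle\\&\le\theta^2(1+\chi(\sigma))^2-\theta g(\sigma)+2\delta d .\end{aligned}$$
For $\tau\in[s/4,3s/4)$, convexity of the squared norm and (6) now give
$$\begin{aligned}1+\varepsilon-X(\tau)=\|T(\tau)y\|^2&\le\frac{\|T(\tau)y-T(\tau)T(\sigma)z\|^2}\theta+\frac{\|T(\sigma+\tau)z\|^2}{1-\theta}\\&\le(1+\varepsilon)\Big(\frac{\|y-T(\sigma)z\|^2}{\theta}+1-\theta\Big)\\&\le(1+\varepsilon)\Big(1+(L+1)Q-g(\sigma)+\frac{2\delta d}\theta\Big).\end{aligned}$$
Since $X(\tau)\ge0$, we obtain $g(\sigma)\le X(\tau)+(L+1)Q+2\delta d/\theta$. Average over $\tau$ and insert (9):
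$$g(\sigma)\le2\bar X+3(L+1)Q+2(L+1)\sqrt{2Q\bar X}\le3\bar X+\big(3(L+1)+2(L+1)^2\big)Q .$$
This proves (8).

Finally, integrate (8) over $[0,s/4)$ and add (7). We get
$$\frac1s\int_0^sg\le\tfrac34\bar X+K\delta\kappa+\varepsilon-\bar X\le K\delta\kappa+K\kappa^2.\qquad\square$$

## 3. Viscosity Iterative Algorithm

Viscosity iterations for fixed point problems were introduced by Moudafi [9], and the version with a strongly positive operator is due to Marino and Xu [8]. We first derive a recursive inequality for (2), and then deduce convergence. Since the iterates may leave $C$, we take $f$ to be defined on $H$. A contraction given only on $C$ can be replaced by $fP_C$.

**Theorem 3.1.** *Let*

- *$(F_i,\psi_i)$, $1\le i\le k$, satisfy (E1) and (E2);*
- *$G:C\to H$ be $\rho$-inverse strongly monotone;*
- *$S$ be an asymptotically nonexpansive semigroup on $C$ with excess $\chi$;*
- *$A$ be a bounded linear operator on $H$ with $\langle Ax,x\rangle\ge\eta\|x\|^2$;*
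- *$f:H\to H$ be $\lambda$-Lipschitz, with $\gamma>0$ and $\mu:=\eta-\gamma\lambda>0$;*
- *$\Gamma:=F(S)\cap VI(C,G)\cap\bigcap_{i=1}^kMEP(F_i,\psi_i)$ be nonempty;*
- *$\{x_n\}$ be generated by (2) from $x_1\in H$, with $\alpha_n\in(0,1)$ and $\beta_n,\lambda_n\in[0,1]$.*

*Suppose that*

**(D1)** *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

**(D2)** *$\limsup\beta_n<1$, $\limsup\lambda_n<1$, $\inf r_n>0$, $\inf s_n>0$ and $0<\inf t_n\le\sup t_n<2\rho$;*

**(D3)** *$\liminf\beta_n>0$ or $\sup s_{n+1}/s_n<\infty$;*

**(D4)** *$\sum_n\big(\kappa(s_n)^2-\varepsilon\alpha_n\big)_+<\infty$ for every $\varepsilon>0$.*

*Put $B=A-\gamma f$, and let $\bar x$ be the unique point of $\Gamma$ such that*
$$\langle B\bar x,x-\bar x\rangle\ge0\qquad(x\in\Gamma).\tag{10}$$
*Write $\Lambda_n=M_{s_n}y_n$, $v_n=\beta_nx_n+(1-\beta_n)\Lambda_n$, $h_n=A\Lambda_n-\gamma f(x_n)$ and*
$$D_n=\sum_{i=1}^k\|x_n-u_n^{(i)}\|^2+\|\omega_n-z_n\|^2+V(y_n,s_n)+\beta_n\|x_n-\Lambda_n\|^2+\alpha_n^2\|h_n\|^2 .$$
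*Then there are constants $c,K>0$ and a summable sequence $\xi_n\ge0$ with the following properties.*

(i) *For large $n$, $\delta(y_n,s_n)^2\le K(D_n+D_{n-1})$.*

(ii) *For large $n$, the numbers $\Phi_n=\|x_n-\bar x\|^2+2cD_{n-1}$ satisfy*
$$\Phi_{n+1}\le\Big(1-\frac\mu2\alpha_n+\xi_n\Big)\Phi_n+\alpha_n\tau_n,$$
*where*
$$\tau_n=2\langle B\bar x,\bar x-v_n\rangle+K\alpha_n-\frac{c(D_n+D_{n-1})}{2\alpha_n}.$$

(iii) *The sequences $\{\Phi_n\}$, $\{x_n\}$ and $\{v_n\}$ are bounded.*

*Proof.* By Lemmas 2.1 and 2.4, $\Gamma$ is closed and convex. The map $B$ is Lipschitz and $\mu$-strongly monotone, so $P_\Gamma(I-tB)$ is a contraction for small $t>0$. Thus (10) has exactly one solution.

Throughout the proof $n$ is large, and $K$ denotes constants independent of $n$. Put
$$a_n=\|x_n-\bar x\|^2,\qquad\kappa_n=\kappa(s_n),\qquad P_n=\sum_i\|x_n-u_n^{(i)}\|^2+\|\omega_n-z_n\|^2 .$$
Note that $x_{n+1}=v_n-\alpha_nh_n$ and $\|x_n-y_n\|^2\le2P_n$.

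(i) If $\liminf\beta_n>0$, then $\|y_n-\Lambda_n\|^2\le KD_n$. Apply Lemma 2.3 with $w=y=y_n$, $s=s_n$ and $m=1$.

Otherwise there is an integer $m$ with $s_n\le ms_{n-1}$ for all $n\ge2$. We have
$$\|y_n-\Lambda_{n-1}\|\le\|y_n-x_n\|+\beta_{n-1}\|x_{n-1}-\Lambda_{n-1}\|+\alpha_{n-1}\|h_{n-1}\|\le K(D_n+D_{n-1})^{1/2}.$$
Apply Lemma 2.3 with $w=y_n$, $y=y_{n-1}$ and $s=s_{n-1}$.

(ii) Lemma 2.1, convexity and (D2) give $\|y_n-\bar x\|^2\le a_n-c_1P_n$ for some $c_1>0$. By (3) and Lemma 2.5,
$$\|\Lambda_n-\bar x\|^2\le a_n-c_1P_n-V(y_n,s_n)+E_n,\qquad E_n:=K\kappa_n^2a_n+K\kappa_n\delta(y_n,s_n)\sqrt{a_n}.$$
Let $b_n=\|v_n-\bar x\|^2$. By (4) and $\limsup\beta_n<1$, there is $c_2>0$ such that
$$b_n\le a_n-c_2\big(P_n+V(y_n,s_n)+\beta_n\|x_n-\Lambda_n\|^2\big)+E_n.\tag{11}$$
Next,
$$h_n-B\bar x=A(v_n-\bar x)+\beta_nA(\Lambda_n-x_n)-\gamma\big(f(x_n)-f(\bar x)\big).$$
Young's inequality therefore gives
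$$\begin{aligned}2\langle h_n-B\bar x,v_n-\bar x\rangle&\ge2\eta b_n-\mu b_n-K\beta_n\|x_n-\Lambda_n\|^2-\gamma\lambda(a_n+b_n)\\&=\eta b_n-\gamma\lambda a_n-K\beta_n\|x_n-\Lambda_n\|^2 .\end{aligned}$$
Expanding $a_{n+1}=\|v_n-\bar x-\alpha_nh_n\|^2$, we obtain
$$a_{n+1}\le(1-\eta\alpha_n)b_n+\gamma\lambda\alpha_na_n+K\alpha_n\beta_n\|x_n-\Lambda_n\|^2+2\alpha_n\langle B\bar x,\bar x-v_n\rangle+\alpha_n^2\|h_n\|^2 .$$
Since $\|\Lambda_n-\bar x\|\le L\sqrt{a_n}$, we have $\|h_n\|^2\le K(1+a_n)$. Insert (11) and use $\alpha_n\to0$. For some $c>0$ this gives
$$a_{n+1}\le(1-\mu\alpha_n)a_n-4cD_n+E_n+2\alpha_n\langle B\bar x,\bar x-v_n\rangle+K\alpha_n^2(1+a_n).$$
By (i) and Young's inequality, $E_n\le K\kappa_n^2a_n+c(D_n+D_{n-1})$. Hence
$$\Phi_{n+1}\le(1-\mu\alpha_n+K\kappa_n^2+K\alpha_n^2)a_n-cD_n+cD_{n-1}+2\alpha_n\langle B\bar x,\bar x-v_n\rangle+K\alpha_n^2 .$$
Fix this $K$ and put $\xi_n=(K\kappa_n^2-\mu\alpha_n/4)_+$. This sequence is summable by (D4). For large $n$, the coefficient of $a_n$ is at most $q_n:=1-\mu\alpha_n/2+\xi_n$, and $q_n\ge3/4$. Thus $cD_{n-1}\le2cq_nD_{n-1}-\frac c2D_{n-1}$, and (ii) follows.

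(iii) Since $\|v_n-\bar x\|\le L\sqrt{a_n}$, we have $\tau_n\le\mu\Phi_n/4+K'$ for a constant $K'$. By (ii),
$$\Phi_{n+1}\le\Big(1-\frac\mu4\alpha_n+\xi_n\Big)\Phi_n+K'\alpha_n\le(1+\xi_n)\max\{\Phi_n,4K'/\mu\}.$$
As $\prod(1+\xi_n)<\infty$, all three sequences are bounded. $\square$

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, $\{x_n\}$ converges strongly to the solution $\bar x\in\Gamma$ of (10).*

*Proof.* We use a subsequence argument of the kind due to Maingé [7], in a form close to [15, Lemma 2.2]. We claim that $\limsup\tau_n\le0$.

Suppose instead that $\tau_{n_j}\ge\tau>0$ along a subsequence. Since $\{v_n\}$ is bounded,
$$D_{n_j}+D_{n_j-1}=O(\alpha_{n_j})\to0.$$
By Theorem 3.1(i), $\|\Lambda_{n_j}-y_{n_j}\|\le\delta(y_{n_j},s_{n_j})\to0$. Passing to a further subsequence, we may therefore assume that $x_{n_j}$, $\omega_{n_j}$, $y_{n_j}$ and $v_{n_j}$ converge weakly to the same point $w$.

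Lemma 2.4, with $s_*=\inf s_n$, gives $w\in F(S)$. By Lemma 2.1 and (D2),
$$x_{n_j}-J_1^{(i)}x_{n_j}\to0\quad(1\le i\le k),\qquad\omega_{n_j}-Z_\rho\omega_{n_j}\to0,$$
where $J^{(i)}_r$ is the resolvent of $(F_i,\psi_i)$. The demiclosedness principle now gives $w\in\Gamma$. Hence $\tau\le2\langle B\bar x,\bar x-w\rangle\le0$ by (10), a contradiction. This proves the claim.

Since $\sum\xi_n\Phi_n<\infty$, Lemma 2.2 applies to Theorem 3.1(ii) and yields $\Phi_n\to0$. $\square$

**Corollary 3.3.** *Assume the hypotheses of Theorem 3.1 other than (D4). Then $x_n\to\bar x$ in each of the following cases:*

(a) *$S$ is nonexpansive;*

(b) *$\kappa(s_n)^2=o(\alpha_n)$, which holds in particular under (1);*

(c) *$\int_0^\infty\sqrt\chi<\infty$, and either $\alpha_ns_n^2\to\infty$ or $\sum s_n^{-2}<\infty$;*

(d) *$\int_0^\infty\chi<\infty$, and $s_n\ge dn$ for some $d>0$.*

*Proof.* In (a) take $\chi\equiv0$. Case (b) is immediate, and $\kappa^2\le\bar\chi$ by the Cauchy–Schwarz inequality. In (c) we have $\kappa(s)=O(1/s)$.

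For (d), let $\varphi$ be the decreasing rearrangement of $\sqrt\chi$, and put $\kappa^*(s)=\frac1s\int_0^s\varphi$. Then $\kappa\le\kappa^*$, and $\kappa^*$ is nonincreasing. Hardy's inequality [5, Theorem 327] states that $\int_0^\infty(\kappa^*)^2\le4\int_0^\infty\varphi^2$. Therefore
$$\sum_n\kappa(s_n)^2\le\sum_n\kappa^*(dn)^2\le\frac4d\int_0^\infty\chi<\infty.\qquad\square$$

**Remark 3.4.** Case (a) contains the main theorem of [11], whose control conditions imply (D1)–(D3).

Case (d) covers $s_n=n$ and $\alpha_n=1/((n+2)\log(n+2))$. For these parameters, $\sum(\bar\chi(s_n)-K\alpha_n)_+=\infty$ for every $K$, unless $\chi=0$ almost everywhere. So conditions of the type used in [13, 14, 16, 18] do not apply.

When $\chi$ decays slowly, $\kappa^2$ and $\bar\chi$ can have the same order. In that situation we do not address the borderline constant allowed in [13].

## 4. An Application in Optimization Problems

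Suppose that $A$ is self-adjoint and that $\gamma f=\nabla g$ for a differentiable $g:H\to\mathbb R$. Consider the objective
$$\Psi(x)=\tfrac12\langle Ax,x\rangle-g(x).$$
Its gradient is $B$, so
$$\Psi(x)-\Psi(\bar x)\ge\langle B\bar x,x-\bar x\rangle+\frac\mu2\|x-\bar x\|^2 .$$
By (10), the limit in Theorem 3.2 is the unique minimizer of $\Psi$ over $\Gamma$. No compactness is needed. There is also a version for a single mapping.

**Theorem 4.1.** *Let $T:C\to C$ have a nonempty fixed point set $F(T)$ and satisfy $\|T^jx-T^jy\|\le(1+\chi_j)\|x-y\|$, where $\chi_j\ge0$ and $\sum\chi_j<\infty$. Let $A$, $f$ and $\gamma$ be as in Theorem 3.1. Suppose that $\alpha_n\in(0,1)$ satisfies (D1), and that $\beta_n\in[0,1]$ with $\limsup\beta_n<1$. Then*
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\frac1n\sum_{j=0}^{n-1}T^jP_Cx_n$$
*converges strongly to the solution of (10) with $\Gamma=F(T)$. If $A$ is self-adjoint and $\gamma f=\nabla g$, the limit minimizes $\Psi$ over $F(T)$.*

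*Proof.* Take $k=1$, $F_1=0$, $\psi_1=0$ and $G=0$, so that $y_n=P_Cx_n$. Let time run through the nonnegative integers, with $T(j)=T^j$ and $s_n=n$, and replace integrals over $[0,s)$ by sums. Only large $n$ matter, so we may assume $s\ge100$.

Formulas (3)–(5) and Lemmas 2.3 and 2.4 (with $s_*=100$) hold with the same proofs. Indeed, $[0,s/2)$ contains at least $s/2$ integers, and every nonnegative integer less than $ms$ is a sum of at most $3m$ of them.

In Lemma 2.5, Step 1 is unchanged, because $[0,\tau]$ contains more than $s/4$ integers. The interval $[s/4,3s/4)$ contains at least $0.49s$ integers. Thus the averages bounded by $2\bar X$ are now bounded by $2.1\bar X$, and (8) holds with $3.1\bar X$. The interval $[0,s/4)$ contains at most $0.26s$ integers, and $0.26\cdot3.1<1$. So the lemma remains valid.

Section 3 uses the semigroup only through these facts and the bound $L$. Condition (D3) holds for $s_n=n$. Condition (D4) follows from the discrete Hardy inequality [5, Theorem 326]:
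$$\sum_{n\ge1}\Big(\frac1n\sum_{j<n}\sqrt{\chi_j}\Big)^2\le4\sum_j\chi_j.\qquad\square$$

## 5. Examples

The following examples limit how far (D4) can be weakened. In both, $C=H$, $k=1$, $F_1=0$, $G=0$, $A=I$, $\gamma=1$ and $f\equiv u$. The function $\psi_1$ is the indicator of a closed subspace $E$. For any $r_n,t_n,\lambda_n$, algorithm (2) becomes
$$x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)M_{s_n}P_Ex_n,\tag{12}$$
and $\bar x=P_\Gamma u$. We assume $0<\alpha_n\le1/4$, $0\le\beta_n\le1/2$ and $s_n\ge2$.

**Example 5.1** (slowly decaying excess). *Let $\chi:[0,\infty)\to(0,1]$ decrease to $0$, let $\{s_n\}$ be nondecreasing, and suppose that*
$$\limsup_{N\to\infty}\frac{N\chi(20s_N)}{\alpha_1+\dots+\alpha_N}=\infty .$$
*Then there are a linear semigroup with excess $\chi$, a subspace $E$ and a starting point for which (12) with $u=0$ is unbounded.*

*Proof.* Let $H=\bigoplus_{N\ge1}\mathbb R^2$. On the $N$th summand put $\theta_N^2=\chi(20s_N)$ and
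$$T_N(\sigma)=\exp\Big(-\frac{\theta_N^2\sigma}{40s_N}\Big)\big(e^{-\sigma}I+(1-e^{-\sigma})\Pi_N\big),\qquad\Pi_N=\begin{pmatrix}1&\theta_N\\0&0\end{pmatrix}.$$
This is a semigroup because $\Pi_N^2=\Pi_N$. We have $\|\Pi_N\|=\sqrt{1+\theta_N^2}\le\exp(\theta_N^2/2)$. Hence $\|T_N(\sigma)\|\le1+\theta_N^2\le1+\chi(\sigma)$ for $\sigma\le20s_N$, and $\|T_N(\sigma)\|\le1$ afterwards. The direct sum therefore has excess $\chi$, and $\Gamma=\{0\}$.

Choose a unit vector $w_N$ in the $N$th summand with
$$\langle\Pi_Nw_N,w_N\rangle=\tfrac12\Big(1+\sqrt{1+\theta_N^2}\Big)\ge1+\theta_N^2/5,$$
and let $E$ be the closed span of these vectors. For $n\le N$ we have $2\le s_n\le s_N$, so
$$\langle M_{s_n}w_N,w_N\rangle\ge(1-\theta_N^2/40)(1+\theta_N^2/10)\ge1+\theta_N^2/20 .$$
Thus step $n$ of (12) multiplies $\langle x_n,w_N\rangle$ by a factor of at least
$$1-\alpha_n+\theta_N^2/80\ge\exp(\theta_N^2/160-2\alpha_n).$$
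The linear map $x_1\mapsto x_{N+1}$ consequently has norm at least $\exp\big(N\theta_N^2/160-2\sum_{n\le N}\alpha_n\big)$. These numbers are unbounded, and the uniform boundedness principle completes the proof. $\square$

**Example 5.2** (expansion only at short times). *Let $\chi_0>0$, let $\{\alpha_n\}$ be nonincreasing, and suppose that*
$$s_n\sqrt{\alpha_n}\,\log(1/\alpha_n)\le K_0\qquad(n\ge1).$$
*Then there are a semigroup with excess $\chi_0\mathbf 1_{[0,1)}$ and data $E,u,x_1$ such that $\Gamma\ne\emptyset$ and $\|x_n-\bar x\|\ge1$ for all $n$.*

*Proof. The semigroup.* Let $Y=L^2((0,1);\ell^2)$ and $H=\mathbb R\times\ell^2\times Y$. Let $U_\sigma$ be the left shift on $Y$, so that $(U_\sigma\zeta)(t)=\zeta(t+\sigma)$ if $t+\sigma<1$, and $0$ otherwise. Put $N(\zeta)=\|\zeta\mathbf 1_{(0,1/2)}\|$. Choose $\phi_0\in(0,\pi/3)$ with $(1+2\sin\phi_0)/\cos\phi_0\le1+\chi_0$, and define
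$$q(r,\zeta)=\min_{0\le\phi\le\phi_0}\big(r\cos\phi-N(\zeta)\sin\phi\big),\qquad R(t,\zeta)=\max_{0\le\phi\le\phi_0}\frac{t+N(\zeta)\sin\phi}{\cos\phi}.$$
For fixed $\zeta$, these are mutually inverse increasing bijections of $\mathbb R$. With $\Theta_\sigma t=\min\{t,e^{-\sigma}t\}$, put
$$T(\sigma)(r,\xi,\zeta)=\big(R(\Theta_\sigma q(r,\zeta),U_\sigma\zeta),\ \xi,\ U_\sigma\zeta\big).$$
The homeomorphism $(r,\xi,\zeta)\mapsto(q(r,\zeta),\xi,\zeta)$ conjugates $T(\sigma)$ to $\Theta_\sigma\times I\times U_\sigma$. So $S$ is a semigroup, and $F(S)=(-\infty,0]\times\ell^2\times\{0\}$.

If two arguments differ by $(\Delta r,\Delta\xi,\Delta\zeta)$, the first coordinates of their images differ by at most $(|\Delta r|+2\sin\phi_0\|\Delta\zeta\|)/\cos\phi_0$. Hence every $T(\sigma)$ is $(1+\chi_0)$-Lipschitz.

Now let $\sigma\ge1$. Then $U_\sigma=0$, and $R(\Theta_\sigma t,0)$ equals $t$ for $t\le0$ and $e^{-\sigma}t/\cos\phi_0$ for $t>0$. This function of $t$ is $1$-Lipschitz, and $q$ is $1$-Lipschitz on $\mathbb R\times Y$. Hence $T(\sigma)$ is nonexpansive.

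*The data.* Let $\{e_j\}_{j\ge1}$ be the standard basis of $\ell^2$, and let $\zeta_j=\sqrt2\,\mathbf 1_{(1/2,1)}e_j$. Let $E$ be the closed span of the orthonormal vectors
$$w_0=(1,0,0),\qquad w_j=\big(0,\sqrt{1-4^{-j}}\,e_j,\ 2^{-j}\zeta_j\big)\quad(j\ge1).$$
With $K_1=64K_0/\tan\phi_0$, take $x_1=\sum_{j\ge1}(K_1/j)w_j$ and $u=x_1-w_0$. Then $\Gamma=(-\infty,0]w_0$ and $\bar x=-w_0$. Write $c_{j,n}=\langle x_n,w_j\rangle$.

*The coordinates $j\ge1$.* We have $\langle M_{s_n}P_Ex_n,w_j\rangle=m_{j,n}c_{j,n}$ with $1-4^{-j}\le m_{j,n}\le1$. By (12), $c_{j,n}\ge0$ and
$$c_{j,n+1}\ge\alpha_nK_1/j+(1-\alpha_n-4^{-j})c_{j,n}.$$
Since $\{\alpha_n\}$ is nonincreasing, induction gives $c_{j,n}\ge K_1/(2j)$ whenever $4^{-j}\le\alpha_n$. The least such $j$ satisfies $2^{-j}\ge\sqrt{\alpha_n}/2$ and $j\le2\log(1/\alpha_n)$. So the third component $\zeta^n$ of $P_Ex_n$ obeys
$$\|\zeta^n\|\ge\frac{K_1\sqrt{\alpha_n}}{8\log(1/\alpha_n)}\ge\frac{8\alpha_ns_n}{\tan\phi_0}.\tag{13}$$

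*The coordinate $j=0$.* We have $c_{0,1}=0$. Suppose that $c_{0,n}\ge0$. Since $\zeta^n$ is supported in $(1/2,1)$, we have $N(\zeta^n)=0$ and $q(c_{0,n},\zeta^n)\ge0$. The first coordinate of $T(\sigma)P_Ex_n$ is therefore at least
$$R(0,U_\sigma\zeta^n)=N(U_\sigma\zeta^n)\tan\phi_0 .$$
By Fubini's theorem, $\int_0^1N(U_\sigma\zeta^n)^2d\sigma=\|\zeta^n\|^2/2$. As $N(U_\sigma\zeta^n)\le\|\zeta^n\|$, it follows that $\int_0^1N(U_\sigma\zeta^n)\,d\sigma\ge\|\zeta^n\|/2$. Now (12) and (13) give
$$c_{0,n+1}\ge-\alpha_n+\frac14\cdot\frac{\|\zeta^n\|\tan\phi_0}{2s_n}\ge0 .$$
Thus $\langle x_n-\bar x,w_0\rangle\ge1$ for every $n$. $\square$

**Corollary 5.3.** *Let $\alpha_n=n^{-a}/4$, $\beta_n=1/2$ and $s_n=2n^b$, where $0<a\le1$ and $b>0$. Let $\lambda_n,r_n,t_n$ satisfy (D2).*

(i) *Let $\chi(s)=(1+s)^{-m}$ with $m>0$. If $a<b\min\{m,2\}$, then $x_n\to\bar x$ for every problem as in Theorem 3.1 with excess $\chi$. If $a>b\min\{m,2\}$, this fails for some such problem.*

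(ii) *For every $0<p<1/2$, Theorem 3.2 becomes false if (D4) is replaced by*
$$\Big(\frac1{s_n}\int_0^{s_n}\chi(\sigma)^p\,d\sigma\Big)^{1/p}=o(\alpha_n).$$

(iii) *In Corollary 3.3(d), the bound $s_n\ge dn$ cannot be replaced by $s_n\ge dn^b$ with $b<1$.*

*Proof.* (i) We have $\kappa(s)^2=O(s^{-\min\{m,2\}}\log^2s)$ as $s\to\infty$, so the first assertion follows from Corollary 3.3(b). If $a>bm$, use Example 5.1. If $a>2b$, use Example 5.2 with $\chi_0=2^{-m}$.

(ii) Use Example 5.2 with $a=1$ and $p<b<1/2$. The mean in question is $O(n^{-b/p})=o(\alpha_n)$.

(iii) Use (i) with $a=1$ and $1<m<1/b$. $\square$
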